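\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\newcommand{\m}{\mathcal}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\chS}{\hat{\mathcal{S}}}
\newcommand{\bs}{\mathbf{s}^n}
\newcommand{\bS}{\mathbf{S}^n}
\newcommand{\bhs}{\hat{\mathbf{s}}^n}
\newcommand{\bhS}{\hat{\mathbf{S}}^n}
\newcommand{\bz}{\mathbf{z}^n}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{A Short Proof of the Existence of Subset--Universal Lossy Source Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ordentlich and Shayevitz showed that, over finite alphabets, there are codebooks of rate $R$ in which almost every subset of $2^{nR'}$ codewords asymptotically approaches the distortion-rate function at rate $R'$, for every $0<R'<R$ and every memoryless source. We give a short, self-contained proof of their theorem. It combines one change of measure with the fact that a fresh random word is strictly better than $k$ random codewords with probability at most $1/(k+1)$. It needs no covering lemma, no quantization of sources or rates, and no continuity of the distortion-rate function.
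\end{abstract}

\section{Introduction}
\label{sec:intro}

Imagine a decoder that holds a fixed table of $2^{nR}$ reconstruction sequences, and an encoder that can reach only $2^{nR'}$ of its entries. This happens when the two are connected by a deterministic channel whose law only the encoder knows. The table has to be written before the reachable entries, their number, or the source statistics are known. One would nevertheless like the reachable part to be about as good as a code designed for that source at rate $R'$.

Ordentlich and Shayevitz~\cite{os15} posed this problem and called such tables \emph{subset--universal} codes. They proved that, for memoryless sources over finite alphabets, the goal can be met asymptotically for almost every set of reachable entries. Their proof draws the codewords from a mixture distribution, and bounds from below the probability that a codeword is jointly typical with the source sequence. To obtain one codebook for all sources and rates, it places both on finite grids, and then removes the grids by continuity of the distortion-rate function.

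We keep their ensemble and replace its analysis. Each subset receives a single score that does not involve the source distribution: the probability that a random challenger is strictly closer to a random source sequence than all the codewords of the subset. By symmetry, a subset of size $k$ has mean score at most $1/(k+1)$. Summing over $k$ selects one codebook for all rates. A change of measure then shows that a subset with a small score is rarely beaten even by the output of a test channel, provided that the mutual information of that channel is below the rate of the subset. This is the whole proof.

\section{Main Result}
\label{sec:main}

As in~\cite{os15}, the source alphabet $\cS$ and the reconstruction alphabet $\chS$ are finite. Fix a distortion measure $d:\cS\times\chS\to[0,d_{\max}]$, and extend it to sequences by $d(\bs,\bhs)\triangleq\frac1n\sum_{i=1}^n d(s_i,\hat{s}_i)$. We write $P^n$ for the $n$-fold product of a probability mass function (pmf) $P$, and $\log$ for the binary logarithm. The mutual information of a pair $(S,\hat{S})$ with pmf $P_{S\hat{S}}$ is
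\begin{align}
I(S;\hat{S})\triangleq\EE\log\frac{P_{S\hat{S}}(S,\hat{S})}{P_S(S)P_{\hat{S}}(\hat{S})}.\nonumber
\end{align}
The distortion-rate function of the source $P_S$ at rate $r\geq0$ is
\begin{align}
D_{P_S}(r)\triangleq\min_{P_{\hat{S}|S}\,:\,I(S;\hat{S})\leq r}\EE\, d(S,\hat{S}).\label{eq:dr}
\end{align}
It never falls below $D_{\min}\triangleq\EE\min_{\hat{s}}d(S,\hat{s})$.

A $(2^{nR},n)$ codebook $\m{C}$ is a list $\bhs(1),\ldots,\bhs(N)$ of $N=\lceil2^{nR}\rceil$ words in $\chS^n$. Following~\cite[Sec.~IV]{os15}, words may repeat, and a subset of the codebook is specified by a nonempty index set $\m{I}\subseteq\{1,\ldots,N\}$. With optimal encoding, this subset represents $\bs$ with distortion
\begin{align}
d_{\m{I}}(\bs)\triangleq\min_{m\in\m{I}}d(\bs,\bhs(m)).\nonumber
\end{align}
Its expected distortion is $\EE\,d_{\m{I}}(\bS)$, where $\bS\sim P_S^n$.

Universality of a full codebook goes back to Ziv~\cite{ziv72}. Universal random codebooks have also been studied for variable-length coding~\cite{kon00,mw21,merhav22}. Closest among these is the work of Merhav~\cite{merhav22}, who uses the same mixture as~\cite{os15} and evaluates the probability that one codeword lands in a given distortion ball. An estimate of this kind, or the type covering lemma~\cite{ck82}, is the usual route to universality. We prove the following theorem without either.

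\begin{theorem}[Ordentlich and Shayevitz~\cite{os15}]
\label{thm:main}
Let $\cS$, $\chS$ be finite and let $d:\cS\times\chS\to[0,d_{\max}]$. For every $R>0$ there is a sequence of $(2^{nR},n)$ codebooks such that, for every pmf $P_S$ on $\cS$ and all $0<\delta\leq R'<R$, all but at most a fraction $1/n$ of the subsets $\m{I}$ of size $\lceil2^{nR'}\rceil$ satisfy
\begin{align}
\EE\,d_{\m{I}}(\bS)\leq D_{P_S}(R'-\delta)+o(1).\label{eq:main}
\end{align}
The $o(1)$ term may depend on $P_S$, $R'$ and $\delta$, but not on $\m{I}$. If $D_{P_S}(R'-\delta)>D_{\min}$, it can be omitted for $n$ large enough.
\end{theorem}

\begin{remark}
This is the full statement of~\cite[Thm.~1]{os15}. For $\delta>R'$ the constraint set in~\eqref{eq:dr} is empty, and there is nothing to prove. No $o(1)$ term is displayed in~\cite{os15}, where achieving a distortion is a statement about the limit in $n$. When $D_{P_S}(R'-\delta)=D_{\min}$, the term cannot in general be dropped. Indeed, a Bernoulli$(0.1)$ source under Hamming distortion has $D_{P_S}(0.7)=0$, yet any $\lceil2^{0.8n}\rceil<2^n$ codewords leave a positive expected distortion.
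\end{remark}

\begin{remark}
The ingredients of our proof are classical. Proposition~\ref{prop:dom} is a standard fact of universal coding~\cite{mf98}. Comparing a code with a test channel by thresholding the information density appears in~\cite[Sec.~9.3]{gallager68} and~\cite[Ch.~25]{pw25}. The bound $1/(k+1)$ and its harmonic sum are the basic computation for records of i.i.d.\ sequences~\cite{renyi62}. For a single known source, Elkayam and Feder~\cite{ef20} analyze random codes through a finer form of this symmetry, the uniform distribution of the rank of a random codeword. Our contribution is to apply the symmetry under a measure that dominates all memoryless sources, and to all subset sizes together.
\end{remark}

Section~\ref{sec:mixture} gives the change of measure, and Section~\ref{sec:proof} proves the theorem.

\section{A Property of the Mixture Distribution}
\label{sec:mixture}

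Let $\m{Z}$ be a finite alphabet. The type class $\m{T}(\bz)$ of a word $\bz\in\m{Z}^n$ is the set of its rearrangements. Define the pmf $Q_{\m{Z}}$ on $\m{Z}^n$ by choosing a type class uniformly, and then choosing a word uniformly within it. This is the uniform mixture of i.i.d.\ laws used in~\cite{os15}, although we will not need that description. The two-line proof of the next bound is in the appendix.

\begin{proposition}
\label{prop:dom}
For every pmf $P$ on $\m{Z}$ and every $\bz\in\m{Z}^n$,
\begin{align}
P^n(\bz)\leq(n+1)^{|\m{Z}|}Q_{\m{Z}}(\bz).\nonumber
\end{align}
\end{proposition}

From now on $Q\triangleq Q_{\cS}\times Q_{\chS}$ and $K_n\triangleq(n+1)^{|\cS|+|\chS|}$.

\begin{lemma}
\label{lem:change}
Let $P_{S\hat{S}}$ be a pmf on $\cS\times\chS$ and let $\rho>I(S;\hat{S})$. There is a sequence $\eta_n\to0$ such that, for every $\m{B}\subseteq\cS^n\times\chS^n$,
\begin{align}
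P^n_{S\hat{S}}(\m{B})\leq\eta_n+K_n2^{n\rho}Q(\m{B}).\nonumber
\end{align}
\end{lemma}

\begin{proof}
Let $\m{A}$ be the set of pairs on which $P^n_{S\hat{S}}\leq2^{n\rho}\,(P^n_S\times P^n_{\hat{S}})$. Under $P^n_{S\hat{S}}$, the logarithm of the ratio $P^n_{S\hat{S}}/(P^n_S\times P^n_{\hat{S}})$ is a sum of $n$ i.i.d.\ terms with mean $I(S;\hat{S})<\rho$. Hence $\eta_n\triangleq P^n_{S\hat{S}}(\m{A}^c)\to0$ by the weak law of large numbers. On $\m{A}$, Proposition~\ref{prop:dom} gives $P^n_{S\hat{S}}\leq K_n2^{n\rho}Q$. Sum this over $\m{B}\cap\m{A}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

\underline{\textit{Random codebook generation:}} Draw the $N$ codewords independently from $Q_{\chS}$. For a subset $\m{I}$, let
\begin{align}
\m{B}_{\m{I}}\triangleq\left\{(\bs,\bhs)\ :\ d(\bs,\bhs)<d_{\m{I}}(\bs)\right\}\nonumber
\end{align}
be the set of pairs in which $\bhs$ beats every codeword of $\m{I}$. The \emph{score} of $\m{I}$ is $Q(\m{B}_{\m{I}})$. Let $b_k$ be the average score of the subsets of size $k$.

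Fix $\m{I}$ of size $k$, and draw a pair from $Q$ independently of $\m{C}$. Given the first word of the pair, the second word and the $k$ codewords of $\m{I}$ are i.i.d. At most one of these $k+1$ words is strictly closer to the first word than all the others, so by symmetry
\begin{align}
\EE_{\m{C}}\,Q(\m{B}_{\m{I}})\leq\frac{1}{k+1}.\nonumber
\end{align}
Thus $\EE_{\m{C}}\,b_k\leq1/(k+1)$, and we can fix a codebook for which
\begin{align}
\sum_{k=1}^N b_k\leq\sum_{k=1}^N\frac{1}{k+1}\leq\ln(N+1).\label{eq:code}
\end{align}
This choice does not involve $P_S$, $R'$ or $\delta$.

\underline{\textit{Good subsets:}} Adding a uniformly chosen new index to a uniform subset of size $k$ gives a uniform subset of size $k+1$, and can only shrink $\m{B}_{\m{I}}$. Therefore $b_1\geq\cdots\geq b_N$, and~\eqref{eq:code} gives $Mb_M\leq\ln(N+1)$ for every $M\leq N$. By Markov's inequality, all but at most a fraction $1/n$ of the subsets of any size $M$ satisfy
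\begin{align}
Q(\m{B}_{\m{I}})\leq\frac{n\ln(N+1)}{M}.\label{eq:good}
\end{align}
We call these subsets \emph{good}.

\underline{\textit{Analysis:}} Let $\m{I}$ be a good subset of size $M=\lceil2^{nR'}\rceil$. Take any source $P_S$ and any test channel $P_{\hat{S}|S}$ with $I(S;\hat{S})<R'$, and choose $\rho$ strictly between $I(S;\hat{S})$ and $R'$. Let $(\bS,\bhS)\sim P^n_{S\hat{S}}$. Outside $\m{B}_{\m{I}}$ we have $d_{\m{I}}(\bS)\leq d(\bS,\bhS)$, and inside it we have $d_{\m{I}}(\bS)\leq d_{\max}$. Hence
\begin{align}
\EE\,d_{\m{I}}(\bS)\leq\EE\,d(S,\hat{S})+d_{\max}P^n_{S\hat{S}}(\m{B}_{\m{I}}).\label{eq:dist}
\end{align}
By Lemma~\ref{lem:change} and~\eqref{eq:good},
\begin{align}
P^n_{S\hat{S}}(\m{B}_{\m{I}})\leq\eta_n+nK_n\ln(N+1)\,2^{-n(R'-\rho)}.\nonumber
\end{align}
The right-hand side does not depend on $\m{I}$, and it tends to zero because $nK_n\ln(N+1)$ grows only polynomially in $n$. Taking the test channel that attains $D_{P_S}(R'-\delta)$ in~\eqref{eq:dist} proves~\eqref{eq:main}.

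If $D_{P_S}(R'-\delta)>D_{\min}$, mix that test channel, with a small positive weight, with one that maps each letter to a nearest reconstruction. The mutual information is continuous in the weight, so it stays below $R'$, while $\EE\,d(S,\hat{S})$ drops strictly below $D_{P_S}(R'-\delta)$. For $n$ large enough this gap absorbs the last term of~\eqref{eq:dist}.\ \rule{0.5em}{0.5em}

\appendix

\begin{proof}[Proof of Proposition~\ref{prop:dom}]
Since $P^n$ is constant on $\m{T}(\bz)$, we have $P^n(\bz)\leq1/|\m{T}(\bz)|$. A type class is determined by $|\m{Z}|$ letter counts in $\{0,\ldots,n\}$, so there are at most $(n+1)^{|\m{Z}|}$ classes, and $Q_{\m{Z}}(\bz)\geq(n+1)^{-|\m{Z}|}/|\m{T}(\bz)|$.
\end{proof}

\end{document}
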